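\documentclass[11pt]{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{alemma}{Lemma}[section]
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\an}[1]{\lvert#1\rvert_{\mathcal A}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ot}{\tilde O_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pn}{\mathbb P_n}

\title{Causal effects on life years lost from random survival forests:\\ Optimal rates and the $n^{2/3}$ subsample threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

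\begin{document}
\maketitle

\begin{abstract}
Random survival forests are a popular choice of nuisance estimator for causal effects with competing risks. \citet{zm25} use them to estimate the effect of a treatment on the number of life years lost, and leave open whether the resulting remainder term is negligible. We determine, up to logarithmic factors, the best accuracy that can be guaranteed from a forest with an arbitrary splitting rule. Suppose that each tree is grown on $m$ of the $n$ observations, with bias $b_T$ for the event hazards and $b_C$ for the censoring hazard and the propensity score. The minimax rate is then
\[
n^{-1/2}+(b_T+m/n)(b_C+m/n)+(m/n)^{3/2}.
\]
The usual cross-fitted estimator is shown to be rate doubly robust, but it can fail when $m\gg n^{1/2}$. The optimal estimator reweights the trees and is efficient for $m$ up to nearly $n^{2/3}$ when the biases are small. For $m\gg n^{2/3}$ no estimator is uniformly $\sqrt n$-consistent, even with unbiased trees. The results extend to treatment effect variable importance. For honest trees the threshold disappears.
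\end{abstract}

\section{Introduction}

In studies with competing risks, a treatment effect is often easiest to communicate as a number of days. \citet{andersen} showed how the time lost before a fixed horizon can be divided between causes, and \citet{zm25} turned this division into a causal estimand. They constructed cross-fitted one-step estimators of the average treatment effect (ATE) and of a variable importance measure. They then compared two antidepressants in the Danish registers, with all nuisance parameters fitted by random forests \citep{ishwaran}.

Their theory assumes that a remainder term is $o_p(n^{-1/2})$. Without censoring, this term is bounded by a product of two estimation errors, which leads to the familiar requirement of $n^{-1/4}$ rates \citep{cher}. With censoring, one error is integrated against the increments of the other. The product bound is available when the hazard rates themselves are estimated \citep{rytgaard}. A forest, however, returns a step function that does not converge in total variation \citep[see][]{ying}, and the remainder is then commonly controlled by assumption \citep{westling}. \citet{zm25} expect double robustness to hold for forests and support this by simulation, but consistency results such as those of \citet{cui} do not imply it.

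Behind this lies a larger question: how accurately can the causal effect be estimated from a forest? When only the fitted functions and bounds on their errors are available, the product of the errors cannot be improved \citep{bkw,jin}. \citet{gu} and \citet{hu} separate approximation error from stochastic error in the partially linear model, and in their sharp rates the stochastic error still enters squared. Faster rates are known under smoothness \citep{robins08,newey}, or when the covariance between fitted values is controlled \citep{mcclean}. \citet{chershi} correct the remainder along chosen directions, with a gain that depends on how much of the error these directions capture. For subsampled ensembles with uncensored outcomes, \citet{chen} justify the one-step estimator without sample splitting for subsample sizes $o(\sqrt n)$.

In this paper we answer the question with no assumption on smoothness, stability or the splitting rule. Each tree is grown on $m$ observations and may have variance of order one, so that the noise of the forest is of order $\sqrt\eps$, where $\eps=m/n$. Let $b_T$ and $b_C$ be the biases of a single tree. Up to logarithmic factors, we prove that the usual estimator has a remainder of order at most
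\[
(b_T+\sqrt\eps)(b_C+\sqrt\eps),
\]
which is the expected double robustness. Our main result is that the same trees allow the strictly smaller remainder
\begin{equation}\label{eq:rho}
\rho=(b_T+\eps)(b_C+\eps)+\eps^{3/2},
\end{equation}
and that $n^{-1/2}+\rho$ is the minimax rate. The noise of the forest therefore enters cubed rather than squared, and the largest admissible subsample size rises from $n^{1/2}$ to $n^{2/3}$. This is compatible with the earlier lower bounds, because the individual trees contain information that is lost when they are averaged.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:estimand} describes the estimands and the trees. Section~\ref{sec:est} gives the estimators and their asymptotic properties, and Section~\ref{sec:lower} the matching lower bound. Section~\ref{sec:honest} treats honest trees, and Section~\ref{sec:disc} contains closing remarks. Proofs are in the appendices.

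\section{Notation and setup}\label{sec:notation}

We observe $n$ independent copies of $O=(\tilde T,\tilde\Delta,A,X)\sim P$. Here $\tilde T$ is the follow-up time, $\tilde\Delta\in\{0,1,2\}$ is the cause, with $0$ for censoring, $A$ is a binary treatment, and $X$ is a covariate vector of any dimension. Time is scaled so that the horizon is $1$.

The two treatment arms are handled separately, and the arm $a$ is suppressed where possible. Let $\pi(x)=P(A=a\mid X=x)$, and let $\lambda_i(t\mid x)$ and $\Lambda_i(t\mid x)$ be the hazard and cumulative hazard of cause $i=0,1,2$ in arm $a$. For these $i$, put
\[
N_i(t)=\ind(A=a,\tilde T\le t,\tilde\Delta=i),\qquad Y_i(t)=Y(t)=\ind(A=a,\tilde T\ge t).
\]
To cover the propensity score by the same formulas, put $\Lambda_3(t\mid x)=t\pi(x)$, $N_3(t)=t\ind(A=a)$ and $Y_3=1$. For all four indices, $M_i=N_i-\int_0^\cdot Y_i\dd\Lambda_i$ has conditional mean zero given $X$. We write $\nu=(\Lambda_0,\dots,\Lambda_3)$, $\Lambda_+=\Lambda_1+\Lambda_2$, $N_+=N_1+N_2$, and
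\[
y(t\mid x)=E\{Y(t)\mid X=x\}=\pi(x)\exp\{-\Lambda_0(t\mid x)-\Lambda_+(t\mid x)\}.
\]

The empirical mean is $\Pn$, the $L_2(P)$-norm is $\norm{\cdot}_2$, and $|\cdot|$ is the Euclidean norm. Constants $C$ depend only on the bound $K$ in the assumptions below. We write $r\lesssim s$ if $r\le Cs\log^Dn$, and $\xi=\Ot(s)$ if $\xi=O_p(s\log^Dn)$, for an absolute constant $D$. Such statements are uniform over the laws and learners under consideration.

We need a norm on functions of time. Let $\mathcal D_k$ be the partition of $(0,1]$ into $2^k$ intervals of equal length, and let $f(I)$ be the increment of $f$ over $I$. Define
\[
[f]_k^2=\sum_{I\in\mathcal D_k}f(I)^2,\qquad
\an f^2=f(0)^2+\sum_{k\ge0}(k+1)^2[f]_k^2 .
\]

\begin{lemma}\label{lem:norm}
Let $f$ and $g$ be Lipschitz functions on $[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item $\sup|f|\le2\an f$, and $\an{fg}+\an{\int_0^\cdot f\dd g}\le C\an f\an g$.
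\item $\an f^2\le f(0)^2+12\int_0^1f'(t)^2\dd t$.
\item If $|f(0)|$ and the total variation of $f$ are at most $M$, and its Lipschitz constant is at most $2Mn$, then $\an f^2\le CM^2\log^3n$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:norm}.\end{proof}

Part (i) is a version of the inequality of \citet{young}. Part (iii) shows that a steeply interpolated step function has only logarithmic norm. Since the norm comes from an inner product, averaging independent errors reduces it at the usual rate.

Finally, $\mathcal H$ is the inner product space of measurable functions $f(t\mid x)$ that are Lipschitz in $t$ and satisfy $\norm f^2=E\an{f(\cdot\mid X)}^2<\infty$. We abbreviate $f(\cdot\mid x)$ to $f(x)$.

\section{Causal estimand and nuisance parameters}\label{sec:estimand}

Fix a cause $j\in\{1,2\}$ and define
\begin{equation}\label{eq:ah}
\alpha(t\mid x)=\frac{e^{\Lambda_0(t\mid x)}}{\pi(x)},\qquad
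h(t\mid x)=e^{\Lambda_+(t\mid x)}\int_t^1(1-s)e^{-\Lambda_+(s\mid x)}\dd\Lambda_j(s\mid x).
\end{equation}
We also write $\alpha(\nu)$ and $h(\nu)$ for these maps. The function $\alpha$ is the inverse probability weight, and $h(t\mid x)$ is the expected time lost to cause $j$ by a subject who is event-free at $t$. Let $\tau(x)$ be the difference in $h(0\mid x)$ between arms $1$ and $0$. The two target parameters are
\[
\psi=E\{\tau(X)\},\qquad
\Omega^l=\frac{\Gamma^l}{\chi^l}=\frac{E[\cov\{X_l,\tau(X)\mid X_{-l}\}]}{E\{\var(X_l\mid X_{-l})\}}.
\]
Under consistency, exchangeability, positivity and independent censoring, $\psi$ is the ATE on the life years lost to cause $j$, and $\Omega^l$ is the coefficient in the best partially linear projection of the conditional effect \citep{zm24,zm25}. Our results concern the observed data law, of which we assume only the following.

\begin{assumption}[Boundedness]\label{ass:A}
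For some $K\ge3$ and in both arms, $\pi\ge1/K$, and $\lambda_i\le K$ on $[0,1]$ for $i=0,1,2$.
\end{assumption}

A \emph{learner} is any measurable, possibly randomized, rule that turns $m$ observations into estimates $\hat\Lambda_0,\dots,\hat\Lambda_3$ for both arms. We call its output a \emph{tree}, although it could equally be a Cox--Breslow fit or a neural network. Put $\eps=m/n$ and $\kappa=\lceil\log_2n\rceil$.

\begin{assumption}[Trees]\label{ass:B}
In both arms:
\begin{enumerate}[label=B\arabic*]
\item\label{B1} For $i=0,1,2$, the function $\hat\Lambda_i(\cdot\mid x)$ starts at $0$, is nondecreasing, is at most $K$, and is continuous and linear on each interval of $\mathcal D_\kappa$. Further, $\hat\Lambda_3(t\mid x)=t\hat\pi(x)$ with $1/K\le\hat\pi\le1$.
\item\label{B2} For a tree grown on $m$ independent draws from $P$, the bias $\norm{E\hat\Lambda_i-\Lambda_i}$ is at most $b_T$ for $i=1,2$ and at most $b_C$ for $i=0,3$, where $b_T,b_C\in[0,1]$.
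\end{enumerate}
\end{assumption}

Any cumulative hazard estimator can be made to satisfy \ref{B1} by truncation and linear interpolation on a grid of mesh about $1/n$. Condition \ref{B2} concerns only the \emph{expected} tree. A bounded step function that jumps only at observed times has an absolutely continuous expectation, with derivative $\bar\lambda_i$ say. Interpolation contracts the $L_2$-norm of the derivative, and it moves $\Lambda_i$ by at most $Cn^{-1/2}\log n$ in $\mathcal H$. By Lemma~\ref{lem:norm}(ii), the bias of the interpolated tree is therefore at most
\begin{equation}\label{eq:bias}
\Big\{12\,E\int_0^1(\bar\lambda_i-\lambda_i)^2(t\mid X)\dd t\Big\}^{1/2}+Cn^{-1/2}\log n .
\end{equation}
A single tree need not be consistent, and its splits may depend on the outcomes in any way.

\section{Estimation and inference}\label{sec:est}

For one arm, define
\[
\varphi(\alpha,h)(O)=h(0\mid X)+\int_0^1\alpha(t\mid X)\big\{(1-t)\dd N_j(t)-h(t\mid X)\dd N_+(t)+Y(t)\dd h(t\mid X)\big\}.
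\]
Let $\phi$ be the difference in $\varphi$ between the arms at the true $\alpha$ and $h$. Since $\dd h=h\dd\Lambda_+-(1-t)\dd\Lambda_j$, the function $\tilde\psi=\phi-\psi$ is the efficient influence function in Lemma~1 of \citet{zm25}. In this parametrization the remainder is exactly bilinear.

\begin{lemma}\label{lem:rem}
Let Assumption~\ref{ass:A} hold, let $\hat\alpha,\hat h\in\mathcal H$ be fixed with $\hat h(1\mid x)=0$, and put $u=\hat\alpha-\alpha$ and $v=\hat h-h$. Then
\begin{equation}\label{eq:rem}
E\{\varphi(\hat\alpha,\hat h)\mid X\}-h(0\mid X)=\int_0^1u\,y\,(\dd v-v\dd\Lambda_+).
\end{equation}
The right side is at most $C\an{u(X)}\an{v(X)}$ in absolute value, and
\begin{equation}\label{eq:L2}
\norm{\varphi(\hat\alpha,\hat h)-\varphi(\alpha,h)}_2\le C\big\{\norm u+\norm v+\norm v\sup_x\an{u(x)}\big\}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:norm}.\end{proof}

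All our estimators are cross-fitted over two halves of the sample. One half is used to construct $(\hat\alpha,\hat h)$ in both arms, and hence $\hat\phi$, which is evaluated on the other half. The halves then change roles, and the $n$ values are averaged.

\subsection{Average treatment effect}

Let $\hat\psi^{CF}$ be the usual estimator, with $\hat\alpha=\alpha(\bar\nu)$ and $\hat h=h(\bar\nu)$ for a forest $\bar\nu$. The forest is the average of at least $n/m$ trees on subsamples of size $m$, drawn independently and each without replacement from the training half. Alternatively, it is the average over a maximal family of disjoint subsamples.

\begin{theorem}\label{thm:usual}
Under Assumptions~\ref{ass:A} and \ref{ass:B}, for $m\le n/26$,
\[
\hat\psi^{CF}-\psi=\Pn\tilde\psi+\Ot\big\{(b_T+\sqrt\eps)(b_C+\sqrt\eps)\big\}.
\]
For the forest on disjoint subsamples, there are a law and a learner with $b_T=b_C=0$ such that $\hat\psi^{CF}$ is not $\sqrt n$-consistent whenever $m/\sqrt n\to\infty$.
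\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The improvement rests on the following observation. The total variance of a tree is bounded, up to logarithms. Directions in which the variance exceeds $1/B$ can be seen in $B$ other trees, and the error of the forest in those directions can be estimated from the outcomes. The remaining noise is small in every fixed direction, and so it is nearly orthogonal to the error of an independent forest.

Assume $\sqrt n\le m\le n/26$. Smaller subsamples reduce to this case if we regard an average of $\lceil\sqrt n/m\rceil$ independent trees as one tree. Let $B=\lfloor n/(26m)\rfloor$, so that $B\asymp1/\eps$ and $B\le\sqrt n$. Let $k_0$ be the least integer with $22K2^{-k_0/2}\le e^{-3K}/K$, and for any two functions of time put
\[
\langle f,g\rangle_\circ=\sum_{k=k_0}^{\kappa}(k+1)^2\sum_{I\in\mathcal D_k}f(I)g(I),\qquad |f|_\circ^2=\langle f,f\rangle_\circ .
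\]
Divide the training half into thirteen parts of size at least $\lfloor n/26\rfloor$. Six are used for $(\Lambda_1,\Lambda_2)$, another six for $(\Lambda_0,\Lambda_3)$, and the last is kept for Section~\ref{sec:vim}. For each $i$ and each arm, proceed as follows on the relevant six parts.

\begin{enumerate}
\item \emph{Grow.} In each of the first four parts, grow $B$ trees on disjoint subsamples. Let $\bar\Lambda_i$ and $\tilde\Lambda_i$ be the averages from the first and second part. Let $V_r$ be the difference between the $r$th trees of the third and fourth part, $r=1,\dots,B$.
\item \emph{Reweight.} With $\mathbb P'$ and $\mathbb P''$ the empirical means over the fifth and sixth part, compute
\[
\hat G_{rs}=\mathbb P'\Big\langle V_r(X),\int_0^\cdot Y_i\dd V_s(X)\Big\rangle_\circ,\qquad
\hat z_r=\mathbb P''\Big\langle V_r(X),N_i-\int_0^\cdot Y_i\dd\bar\Lambda_i(X)\Big\rangle_\circ .
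\]
With $\mu=\log^4n$, put $\hat c=(\hat G+\mu I)^{-1}\hat z$, or $\hat c=0$ if the matrix is singular. The reweighted forest is $\check\Lambda_i=\bar\Lambda_i+\sum_r\hat c_rV_r$.
\item \emph{Linearize.} The reweighted forest need not satisfy \ref{B1}, so we insert it in a linearization of \eqref{eq:ah}. With $\dot\alpha$ and $\dot h$ the derivatives with respect to $\nu$, put
\[
\hat\alpha=\alpha(\tilde\nu)+\dot\alpha(\tilde\nu)[\check\nu-\tilde\nu],\qquad
\hat h=h(\tilde\nu)+\dot h(\tilde\nu)[\check\nu-\tilde\nu].
\]
\end{enumerate}

Let $\hat\psi$ be the resulting cross-fitted estimator. It does not use $b_T$ or $b_C$. For the propensity score, step 2 is a ridge regression of the residuals on differences of trees. Penalized reweighting of an ensemble was proposed for prediction by \citet{friedman}. Here its purpose is to change the direction of the error, whose size need not decrease.

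\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:A} and \ref{ass:B}, for $\sqrt n\le m\le n/26$ and $\rho$ as in \eqref{eq:rho},
\[
\hat\psi-\psi=\Pn\tilde\psi+\Ot(\rho).
\]
In particular, there is an absolute constant $D$ with the following property. If $P$ is fixed and $\sqrt n\rho\log^Dn\to0$, then
\[
\sqrt n(\hat\psi-\psi)\overset{d}{\to}\mathcal N(0,P\tilde\psi^2),
\]
and the sample variance of the $n$ values of $\hat\phi$ is consistent for $P\tilde\psi^2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For example, $\hat\psi$ is efficient if $m\le n^{2/3-\delta}$ and both biases are $O(n^{-1/4-\delta})$ for some $\delta>0$. If both biases are of order $m^{-\gamma}$, Theorem~\ref{thm:usual} gives efficiency for a suitable $m$ when $\gamma>1/2$, whereas Theorem~\ref{thm:upper} needs only $\gamma>3/8$.

\subsection{Best partially linear projection}\label{sec:vim}

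Let $E^l=E(X_l\mid X_{-l})$ and $\tau^l=E\{\tau(X)\mid X_{-l}\}$, and estimate both from the thirteenth part. Let $\hat\Omega^l$ be the ratio of the cross-fitted means of $(\hat\phi-\hat\tau^l)(X_l-\hat E^l)$ and $(X_l-\hat E^l)^2$. The efficient influence function \citep[Lemma~2]{zm25} is
\[
\tilde\psi_\Omega=\big\{(\phi-\tau^l)(X_l-E^l)-\Omega^l(X_l-E^l)^2\big\}/\chi^l .
\]

\begin{corollary}\label{cor:vim}
Assume the conditions for asymptotic normality in Theorem~\ref{thm:upper}. Suppose also that $\chi^l>0$, that $X_l$ and $\hat E^l$ are uniformly bounded, and that $\norm{\hat E^l-E^l}_2$ and $\norm{\hat\tau^l-\tau^l}_2$ are $o_p(n^{-1/4})$. Then
\[
\hat\Omega^l-\Omega^l=\Pn\tilde\psi_\Omega+o_p(n^{-1/2}).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\section{Lower bound}\label{sec:lower}

Theorem~\ref{thm:upper} uses only about $n/m$ trees, so one might hope to gain more from the many overlapping subsamples, or from refitting the learner to modified outcomes. We show that none of this helps.

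Call an estimator \emph{tree-based} if it is a measurable, possibly randomized, function of the data and of the outputs of the learner on all data sets of size $m$ whose covariate values occur in the sample. Repetitions and arbitrary treatments and outcomes are allowed in these data sets, and each output is revealed as a whole function.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $\sqrt n\le m\le n/26$ and $b_T,b_C\in[0,1]$. For every tree-based estimator $\hat\theta$, there are a law with $X\in[0,1]^2\times\{0,1\}$ and a deterministic learner, satisfying Assumptions~\ref{ass:A} and \ref{ass:B}, for which
\[
\Pr\big\{|\hat\theta-\psi|\ge c(n^{-1/2}+\rho)\big\}\ge1/50 .
\]
The same holds for $\Omega^3$ in place of $\psi$, even if $E^3$ and $\tau^3$ are known.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} identify $n^{-1/2}+\rho$ as the minimax rate for $\psi$, up to logarithmic factors. If $m/n^{2/3}\to\infty$, no tree-based estimator is uniformly $\sqrt n$-consistent, even over exactly unbiased learners. As in \citet{bkw}, the worst case is taken over the law and the learner together. The theorem limits what can be guaranteed from the bias and the subsample size, and a particular learner may allow more.

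\section{Application to honest survival trees}\label{sec:honest}

An honest tree \citep{wager} uses half of its subsample to choose a partition of the covariate space, by any rule. On the other half it computes the Nelson--Aalen estimators and the treatment proportion in each leaf. We truncate and interpolate these as in \ref{B1}. The noise of such a tree is already small in every direction, in the following sense.

\begin{assumption}[Diffuse noise]\label{ass:C}
For each $i$ and each arm, $\hat\Lambda_i-\Lambda_i=\beta+\zeta$, where $E\zeta=0$ and $E\,U(\zeta)^2\lesssim\norm U^2/m$ for every bounded linear functional $U$ on $\mathcal H$. Further, $E\norm\beta^2$ is at most $b_T^2$ for $i=1,2$ and at most $b_C^2$ for $i=0,3$, where $b_T,b_C\le C$.
\end{assumption}

\begin{lemma}\label{lem:honest}
Let Assumption~\ref{ass:A} hold with constant $K_0$, and let $K\ge4K_0e^{3K_0}$. Suppose that every leaf of an honest tree has probability at least $C_0\log n/m$, where $C_0=C_0(K_0)$ is sufficiently large. With $\lambda_3=\pi$, put
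\[
e_i^2=E\int_0^1\var\{\lambda_i(t\mid X)\mid\text{the partition and the leaf of }X\}\dd t .
\]
Then Assumption~\ref{ass:C} holds with $(E\norm\beta^2)^{1/2}\le C(e_i+n^{-1/2}\log n)$ for component $i$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:honest}.\end{proof}

Under Assumption~\ref{ass:C} there is no need to reweight, and the only remaining obstacle is the nonlinearity of \eqref{eq:ah}. We remove it by a known device, in which each power in a series is replaced by a product of independent estimates \citep{beskos,koltchinskii}. Let $q=\lceil K\log n\rceil$. From $2q+1$ independent trees $\hat\nu^{(1)},\dots,\hat\nu^{(2q+1)}$, form
\begin{align*}
\alpha^\times(t)&=\Big\{\sum_{k=0}^q\prod_{r=1}^k(1-\hat\pi^{(r)})\Big\}\sum_{k=0}^q\frac1{k!}\prod_{r=1}^k\hat\Lambda_0^{(q+r)}(t),\\
h^\times(t)&=\Big\{\sum_{k=0}^q\frac1{k!}\prod_{r=1}^k\hat\Lambda_+^{(r)}(t)\Big\}\int_t^1(1-s)\sum_{k=0}^q\frac{(-1)^k}{k!}\prod_{r=1}^k\hat\Lambda_+^{(q+r)}(s)\dd\hat\Lambda_j^{(2q+1)}(s).
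\end{align*}
Let $\hat\alpha$ be the average of $\alpha^\times$ over $\lfloor B/(2q+1)\rfloor$ disjoint groups of the $B$ trees from one training part. Construct $\hat h$ in the same way from another part, and let $\hat\psi^\times$ be the cross-fitted estimator.

\begin{theorem}\label{thm:honest}
Under Assumptions~\ref{ass:A}, \ref{B1} and \ref{ass:C}, for $m\le n/\log^2n$,
\[
\hat\psi^\times-\psi=\Pn\tilde\psi+\Ot\big\{b_Tb_C+n^{-1/2}(b_T+b_C+\sqrt\eps)\big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:honest}.\end{proof}

Honest trees can thus be grown on $n/\log^Dn$ observations, for a large constant $D$, with leaves of logarithmic size. Efficiency then depends only on how well the partitions approximate the hazards and the propensity score.

\section{Discussion}\label{sec:disc}

We have shown that a subsampled survival forest obeys a product rule, as \citet{zm25} expected, and that this rule does not exhaust the information in the forest. With sufficiently small biases, the admissible subsample size is $n^{1/2}$ for the usual estimator, $n^{2/3}$ for the best use of arbitrary trees, and $n$ for honest trees, in each case up to logarithmic factors.

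Several limitations should be noted. The bias is an input to our main results, and we do not bound it for the log-rank splitting rule. It is measured in a norm that is stronger than the supremum norm of the cumulative hazard, though weaker than the $L_2$-norm of the hazard rate. Software defaults often take $m$ proportional to $n$ and do not use honesty. Theorem~\ref{thm:lower} shows that a guarantee for such forests must use more than their bias. Finally, the constants and the sample splitting were chosen to keep the proofs short. We have not studied the estimators numerically, and a practical implementation would need to reuse data between the steps.

\appendix

\section{The norm and the remainder term}\label{app:norm}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:norm}}]
For dyadic $t$, the difference $f(t)-f(0)$ is a sum of at most one increment from each level. Hence $\sup|f|\le|f(0)|+\sum_k[f]_k\le2\an f$.

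When an interval is split into halves $I'$ and $I''$, the left Riemann sum for $\int f\dd g$ changes by $f(I')g(I'')$. Let $s_I$ be the left endpoint of $I$. Summing over all refinements and applying Cauchy--Schwarz at each level gives
\begin{equation}\label{eq:young}
\sum_{I\in\mathcal D_k}\Big|\int_If\dd g-f(s_I)g(I)\Big|\le\sum_{k'>k}[f]_{k'}[g]_{k'}\le\frac{\an f\an g}{(k+1)^2}.
\end{equation}
Thus $[\int_0^\cdot f\dd g]_k\le[g]_k\sup|f|+(k+1)^{-2}\an f\an g$, which gives the bound on the integral. The bound on $fg$ follows from $fg=f(0)g(0)+\int f\dd g+\int g\dd f$.

For (ii), use $[f]_k^2\le2^{-k}\int f'^2$ and $\sum_k(k+1)^22^{-k}=12$. For (iii), use $[f]_k^2\le M^2\min(1,2n2^{-k})$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rem}}]
We have $E(\dd N_i\mid X)=y\dd\Lambda_i$ and $\dd h=h\dd\Lambda_+-(1-t)\dd\Lambda_j$. The left side of \eqref{eq:rem} is therefore
\[
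v(0)+\int_0^1\hat\alpha\,y\,(\dd v-v\dd\Lambda_+).
\]
Since $\alpha y=e^{-\Lambda_+}$ and $v(1)=0$, the same integral with $\alpha$ in place of $\hat\alpha$ is $\int_0^1\dd(e^{-\Lambda_+}v)=-v(0)$. This proves \eqref{eq:rem}.

The functions $y,\Lambda_+,\alpha,h$ have bounded $\mathcal A$-norms by Lemma~\ref{lem:norm}(ii), so part (i) bounds the right side of \eqref{eq:rem}. For \eqref{eq:L2}, note that an integral against $N_i$ is at most the supremum of its integrand, and that $|\int_0^1Yf\dd g|\le\sup_t|\int_0^tf\dd g|\le C\an f\an g$. Expanding $\varphi$ bounds the difference pointwise by $C\{\an{u(X)}+\an{v(X)}+\an{u(X)}\an{v(X)}\}$.
\end{proof}

Let $\mathcal C$ be the convex set of vectors $\nu$ of functions of time in which $\Lambda_0,\Lambda_1,\Lambda_2$ are nondecreasing and $2Kn$-Lipschitz with values in $[0,K]$, and $\Lambda_3(t)=t\pi$ with $\pi\in[1/K,1]$. At every $x$, this set contains the true nuisance parameter and all trees. Its elements have $\mathcal A$-norm at most $C\log^{3/2}n$. Norms of vectors are taken componentwise.

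\begin{alemma}\label{lem:smooth}
For $F\in\{\alpha,h\}$, $\nu,\nu'\in\mathcal C$ and Lipschitz $g$,
\[
\an{\dot F(\nu)[g]}\lesssim\an g,\qquad
\an{F(\nu')-F(\nu)-\dot F(\nu)[\nu'-\nu]}\lesssim\an{\nu'-\nu}^2 .
\]
Only the two components on which $F$ depends enter the right sides.
\end{alemma}
\begin{proof}
Write $\pi=\Lambda_3(1)$. By \eqref{eq:ah}, the first and second derivatives are formed by a fixed number of sums, products and indefinite integrals. Their ingredients are the directions of differentiation and the functions $e^{\pm\Lambda_i}$, $\Lambda_j$, $1/\pi$ and $1-t$. The latter have norm at most $C\log^{3/2}n$ by Lemma~\ref{lem:norm}(iii). Apply Lemma~\ref{lem:norm}(i), and Taylor's formula on the segment from $\nu$ to $\nu'$.
\end{proof}

\section{Proof of asymptotic results}\label{app:upper}

For a bounded function $\omega(x)$, let $R_\omega(u,v)$ be the expectation over $X$ of $\omega(X)$ times the right side of \eqref{eq:rem}. This bilinear form satisfies
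\begin{equation}\label{eq:bil}
|R_\omega(u,v)|\le C\norm u\norm v\sup|\omega| .
\end{equation}
Condition on the training half and apply Chebyshev's inequality on the evaluation half. For each of our estimators of $\psi$, the error minus $\Pn\tilde\psi$ is then a bounded linear combination, over two arms and two folds, of terms
\begin{equation}\label{eq:decomp}
R_1(u,v)+O_p\big\{n^{-1/2}\norm{\varphi(\hat\alpha,\hat h)-\varphi(\alpha,h)}_2\big\}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:usual}}]
One tree has variance $\lesssim1$ in $\mathcal H$, so an average over disjoint subsamples has variance $\lesssim\eps$. The conditional mean of a randomly subsampled tree, given the training data, is an average of such averages \citep{hoeffding}, and so it obeys the same bound. Using at least $n/m$ trees adds variance $\lesssim\eps$. Hence $\norm{\bar\Lambda_i-\Lambda_i}=\Ot(b+\sqrt\eps)$, where $b$ is the relevant bias bound.

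Lemma~\ref{lem:smooth} and the convexity of $\mathcal C$ give $\norm u=\Ot(b_C+\sqrt\eps)$, $\norm v=\Ot(b_T+\sqrt\eps)$ and $\sup_x\an{u(x)}\lesssim1$. The expansion follows from \eqref{eq:L2}, \eqref{eq:bil} and \eqref{eq:decomp}, since $n^{-1/2}\le\sqrt\eps$.

For the second claim, let all hazards be $1$, let $\pi=1/2$, and let $X$ be a symmetric random sign. Let $s$ be one quarter of the covariate of the first observation in the subsample. The tree returns the treatment probability $(1+s)/2$ and, in arm $1$, the hazards $1+s$ for cause $j$ and $1-s$ for the other event. It returns all remaining hazards correctly. It is unbiased.

If $\bar s$ is the average of $s$ over the trees, \eqref{eq:rem} vanishes in arm $0$. In arm $1$ it equals $\ell\bar s^2/(1+\bar s)$, where
\begin{equation}\label{eq:ell}
\ell=\int_0^1(1-t)e^{-2t}\dd t .
\end{equation}
This remainder is nonnegative in both folds. By the Paley--Zygmund inequality it exceeds a constant multiple of $\eps$ with probability bounded away from zero. All other terms are $O_p(n^{-1/2})$.
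\end{proof}

We say that a random element of $\mathcal H$ has \emph{type} $(r,w)$ if it can be written as $\beta+\zeta$, where both terms depend only on the data and randomization used to construct it, and
\[
\norm\beta=\Ot(r),\qquad\norm\zeta=\Ot(\sqrt\eps),\qquad E\,U(\zeta)^2\lesssim w^2\norm U^2
\]
for every fixed bounded linear functional $U$.

\begin{alemma}\label{lem:product}
Let $u$, $v$ and a uniformly bounded $\omega$ be constructed from independent data. If $u$ and $v$ have types $(r_C,w)$ and $(r_T,w)$, then
\[
R_\omega(u,v)=\Ot\big\{r_Tr_C+w(r_T+r_C+\sqrt\eps)\big\}.
\]
\end{alemma}
\begin{proof}
With $u=\beta_C+\zeta_C$ and $v=\beta_T+\zeta_T$,
\[
R_\omega(u,v)=R_\omega(\beta_C,\beta_T)+R_\omega(\zeta_C,\beta_T)+R_\omega(u,\zeta_T).
\]
The first term is bounded by \eqref{eq:bil}. Given $\beta_T$ and $\omega$, the second is a fixed linear functional of $\zeta_C$ with norm $O(\norm{\beta_T})$, so it is $\Ot(wr_T)$. In the same way the third is $\Ot\{w(r_C+\sqrt\eps)\}$.
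\end{proof}

The next lemma is the main step. It shows that reweighting reduces the noise in each direction from $\sqrt\eps$ to $\eps$, while the bias remains of order $b+\eps$.

\begin{alemma}\label{lem:main}
Under the conditions of Theorem~\ref{thm:upper}, let $b$ be the bias bound for component $i$. Then $\check\Lambda_i-\Lambda_i$ has type $(b+\eps,\eps)$, and $|\hat c|=\Ot(b+\sqrt\eps)$.
\end{alemma}
\begin{proof}
We drop the index $i$, take $y=1$ when $i=3$, and let $n$ be so large that $\kappa\ge k_0$. Clearly $|g|_\circ\le\an g$. We also use
\begin{equation}\label{eq:crude}
|g|_\circ\le C\log^{3/2}n\;\mathrm{TV}(g),\qquad
\Big|\int_0^\cdot Y\dd g\Big|_\circ\le C\log^{3/2}n\;\an g,
\end{equation}
where TV denotes total variation. The second bound holds because, at each level, the increments of the stopped function equal those of $g$ or vanish, except for at most one, which is bounded by $2\sup|g|$.

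\medskip\noindent\emph{Coercivity.}
Define
\[
\mathfrak a(f,g)=E\Big\langle f(X),\int_0^\cdot y(t\mid X)\dd g(t\mid X)\Big\rangle_\circ .
\]
By Lemma~\ref{lem:norm}, $|\mathfrak a(f,g)|\le C\norm f\norm g$.

Suppose that $f(0)=0$ and that $f$ is linear on the intervals of $\mathcal D_\kappa$. Then $[f]_k^2=2^{\kappa-k}[f]_\kappa^2$ for $k>\kappa$, and $[f]_k^2\le2^{k_0-k}[f]_{k_0}^2$ for $k<k_0$. It follows that $\an f\le C|f|_\circ$, and that $(k+1)[f]_{k'}\le|f|_\circ$ whenever $k_0\le k\le\kappa$ and $k'>k$. We have $y\ge\eta=e^{-3K}/K$ and $[y]_k\le3K2^{-k/2}$. By the first inequality in \eqref{eq:young},
\begin{align*}
\Big\langle f,\int_0^\cdot y\dd f\Big\rangle_\circ
&\ge\eta|f|_\circ^2-\sum_{k=k_0}^\kappa(k+1)^2[f]_k\sum_{k'>k}3K2^{-k'/2}[f]_{k'}\\
&\ge(\eta-11K2^{-k_0/2})|f|_\circ^2\ge\tfrac12\eta|f|_\circ^2 .
\end{align*}
Hence $\mathfrak a(f,f)\ge\norm f^2/C$ for every linear combination $f$ of trees.

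\medskip\noindent\emph{The population regression.}
Write $Vc=\sum_rc_rV_r$, $\Phi g=(\mathfrak a(V_r,g))_{r\le B}$ and $G=\Phi V$. On $\mathbb R^B$ consider the norm $|c|_*^2=\norm{Vc}^2+\mu|c|^2$ and its dual norm $|\cdot|^*$. Then $|z|^*\le|z|/\sqrt\mu$ and $|\Phi g|^*\le C\norm g$. Coercivity gives $c^\top(G+\mu I)c\ge|c|_*^2/C$, and therefore
\begin{equation}\label{eq:inv}
|(G+\mu I)^{-1}z|_*\le C|z|^* .
\end{equation}
The residual operator of the regression is
\[
Q=I-V(G+\mu I)^{-1}\Phi=(I+\mu^{-1}V\Phi)^{-1}.
\]
Since $QV=\mu V(G+\mu I)^{-1}$, inequality \eqref{eq:inv} yields
\begin{equation}\label{eq:Q}
\norm{Qg}\le C\norm g,\qquad\norm{QVz}\le C\sqrt\mu\,|z|.
\end{equation}
These bounds hold for any number of differences $V_r$.

\medskip\noindent\emph{The effect on new noise.}
We use a leave-one-out argument of the kind applied to ridge regression by \citet{mourtada}. Let $V_{B+1}$ be a further independent difference of trees, and let $Q_+$ be the residual operator built from $V_1,\dots,V_{B+1}$. As $Q_+^{-1}=Q^{-1}+\mu^{-1}V_{B+1}\mathfrak a(V_{B+1},\cdot)$, we have
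\[
QV_{B+1}=\{1+\mu^{-1}\mathfrak a(V_{B+1},QV_{B+1})\}\,Q_+V_{B+1}.
\]
The factor in braces is at most $C$ in absolute value, since $\norm{V_{B+1}}^2\le C\log^3n$. The operator $Q_+$ is invariant under permutations of the $V_r$. Exchangeability and \eqref{eq:Q} thus give, for fixed $U$,
\[
E\,U(QV_{B+1})^2\le\frac C{B+1}\,E\sum_{r=1}^{B+1}U(Q_+V_r)^2\le\frac{C\mu\norm U^2}{B}.
\]
The centered forest $\bar e=\bar\Lambda-E\hat\Lambda$ is independent of $Q$, and its covariance is $1/(2B)$ times that of $V_{B+1}$. Consequently
\begin{equation}\label{eq:diffuse}
E\,U(Q\bar e)^2\le C\mu\norm U^2/B^2,\qquad E\norm{Q\bar e}^2\lesssim1/B .
\end{equation}

\medskip\noindent\emph{The empirical regression.}
Let $\Phi'$ and $\Phi''$ be the empirical versions of $\Phi$ on the fifth and sixth part, so that $\hat G=\Phi'V$. By \eqref{eq:crude}, each entry of $\hat G$ is an average of variables bounded by $C\log^3n$. The squared Frobenius norm of $\hat G-G$ therefore has expectation at most $CB^2\log^6n/n\le C\log^6n$. The event $\mathcal E$ that this norm is at most $\mu/2$ has probability $1-O(\log^{-2}n)$. On $\mathcal E$, the bound \eqref{eq:inv} also holds for $\hat G$ and for $\hat G^\top$.

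Put $\delta=\bar\Lambda-\Lambda$ and $c_0=-(G+\mu I)^{-1}\Phi\delta$. Then $\delta+Vc_0=Q\delta$ and $|c_0|_*\le C\norm\delta=\Ot(b+\sqrt\eps)$. On $\mathcal E$,
\[
(\hat G+\mu I)(\hat c-c_0)=\xi_1-\xi_2,
\]
where
\[
\xi_1=\big(\mathbb P''\langle V_r(X),M\rangle_\circ\big)_{r\le B},\qquad
\xi_2=(\Phi''-\Phi)\delta+(\Phi'-\Phi)Vc_0 .
\]
Given the trees, these vectors are made up of centered sample means. By \eqref{eq:crude} and $B/n\le1/B\le C\eps$,
\begin{equation}\label{eq:xi}
|\xi_1|=\Ot(\sqrt\eps),\qquad
|\xi_2|=\Ot\{\sqrt\eps(b+\sqrt\eps)\}=\Ot(b+\eps).
\end{equation}
This proves the bound on $|\hat c|$.

Next let $\zeta_1=\ind_{\mathcal E}V(\hat G+\mu I)^{-1}\xi_1$. On $\mathcal E$,
\[
U(\zeta_1)=\mathbb P''\langle(Vc_U)(X),M\rangle_\circ,\qquad
c_U=(\hat G^\top+\mu I)^{-1}\big(U(V_r)\big)_{r\le B}.
\]
The vector $(U(V_r))_r$ has dual norm at most $\norm U$, so $\norm{Vc_U}\le C\norm U$. Both $c_U$ and $\mathcal E$ are independent of the sixth part, and $\mathrm{TV}(M)\le1+K$. Hence
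\begin{equation}\label{eq:zeta1}
E\,U(\zeta_1)^2\lesssim\norm U^2/n\le\eps^2\norm U^2 .
\end{equation}

Set $\zeta=Q\bar e+\zeta_1$ and $\beta=\check\Lambda-\Lambda-\zeta$. On $\mathcal E$,
\[
\beta=Q(E\hat\Lambda-\Lambda)-V(\hat G+\mu I)^{-1}\xi_2 .
\]
The three bounds in the definition of type now follow from \eqref{eq:inv}--\eqref{eq:zeta1}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
By Lemma~\ref{lem:smooth},
\[
u=\hat\alpha-\alpha=\dot\alpha(\tilde\nu)[\check\nu-\nu]+r,\qquad
\an{r(x)}\lesssim\an{\tilde\nu(x)-\nu(x)}^2,
\]
where only components $0$ and $3$ enter. Write $\tilde\nu-\nu=\mathsf b+\tilde e$, with $\mathsf b$ the bias. Then $\an{\mathsf b(x)}^2\lesssim\an{\mathsf b(x)}$. Also, $\tilde e(x)$ is an average of $B$ independent centered elements of an inner product space, each of norm $\lesssim1$, so that $E\an{\tilde e(x)}^4\lesssim B^{-2}$. It follows that $\norm r=\Ot(b_C+\eps)$.

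The operator $\dot\alpha(\tilde\nu)$ has norm $\lesssim1$ and is independent of $\check\nu$, so it preserves types. By Lemma~\ref{lem:main}, $u$ has type $(b_C+\eps,\eps)$. Likewise $v$ has type $(b_T+\eps,\eps)$, and $\hat h(1\mid x)=0$. The two errors are built from disjoint data, and Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:Rw}
R_\omega(u,v)=\Ot(\rho)
\end{equation}
for every uniformly bounded $\omega$ that is independent of those data.

We further have $\sup_x\an{(V\hat c)(x)}\lesssim\sqrt B|\hat c|$, so that $\sup_x\an{u(x)}=\Ot(1+b_C/\sqrt\eps)$. By \eqref{eq:L2},
\begin{equation}\label{eq:phi}
\norm{\varphi(\hat\alpha,\hat h)-\varphi(\alpha,h)}_2
=\Ot\big(b_T+b_C+\sqrt\eps+b_Tb_C/\sqrt\eps\big)=\Ot(\rho/\eps).
\end{equation}
Since $n^{-1/2}\le\eps$, the expansion follows from \eqref{eq:decomp}. Asymptotic normality follows from the central limit theorem. Under the stated rate condition, \eqref{eq:phi} is $o_p(1)$, which gives consistency of the variance estimator.
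\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:vim}}]
Condition on a training half and put $\omega=X_l-\hat E^l$. By iterated expectation,
\begin{align*}
P\{(\hat\phi-\hat\tau^l)\omega\}-\Gamma^l&=P\{\omega(\hat\phi-\phi)\}+P\{(\hat\tau^l-\tau^l)(\hat E^l-E^l)\},\\
P\omega^2-\chi^l&=\norm{\hat E^l-E^l}_2^2 .
\end{align*}
The term $P\{\omega(\hat\phi-\phi)\}$ is the difference in $R_\omega(u,v)$ between the arms. By \eqref{eq:Rw} and Cauchy--Schwarz, both right sides are $o_p(n^{-1/2})$. Both estimated integrands converge in $L_2(P)$ by \eqref{eq:phi}, so the empirical process terms are $o_p(n^{-1/2})$ as well. The delta method for the ratio completes the proof.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We use a prior with independent random signs on many small cells, as in \citet{robins09}. The additional ingredient is a learner whose expectation is spread over many sign patterns, of which all subsamples together reveal only a fraction. It is enough to prove the bounds $c\rho$ and $cn^{-1/2}$ separately.

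\medskip\noindent\emph{The model.}
Let $X=(X_1,X_2,X_3)$ be uniform on $[0,1]^2\times\{0,1\}$. For functions $p$ and $r$ of $x_1$, let $P(A=1\mid X)=(1+p)/2$. In arm $1$, cause $j$ has constant hazard $1+sr$ and the other event has hazard $1-sr$. All remaining hazards equal $1$. Then $\tau=\ell sr$, with $\ell$ from \eqref{eq:ell}.

For the ATE take $s=1$, so that $\psi=\ell\,Er(X_1)$. For the projection take $s=2x_3-1$, so that $\Omega^3=2\ell\,Er(X_1)$, $E^3=1/2$ and $\tau^3=0$. In both cases the problem is to estimate $Er(X_1)$. The total hazard is constant, and so the conditional density of $(\tilde T,\tilde\Delta,A)$ given $X$ is an affine function of the pair $(p,(1+p)r)$.

\medskip\noindent\emph{Keys.}
Let $J=\lceil4n/m\rceil$. Using disjoint intervals for $X_2$, give an observation key $k$ with probability $1/(mJ)$ for each $k=1,\dots,J$, and key $0$ with probability $1/(8n)$. Other observations have no key. A sample of size $m$ contains a positive key with probability $q_1=1-(1-1/m)^m\ge1/2$. It contains key $0$ with probability $q_0\ge\eps/16$.

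\medskip\noindent\emph{The prior.}
Divide the range of $X_1$ into $n_0$ equal cells, with $n_0$ as large as we please. Let $g_0,\dots,g_J$ be functions whose values on the cells are independent symmetric signs, and let $\sigma_0,\dots,\sigma_J$ be further independent symmetric signs. With $\gamma=1/100$, put
\[
p_0=\gamma(b_C+\eps),\qquad r_0=\gamma(b_T+\eps),\qquad p_k=r_k=\gamma q_1/J\quad(k\ge1),
\]
and
\[
Z=\sum_{k=0}^J\sigma_kp_kr_k,\qquad
p=\sum_{k=0}^J\sigma_kp_kg_k,\qquad
r=\sum_{k=0}^Jr_kg_k-\frac Z{1+p}.
\]
We have $|p|\le3\gamma$ and $|Z|\le3\gamma r_0$, and Assumption~\ref{ass:A} holds with $K=3$. The last term in $r$ cancels the diagonal in the product of the two sums, so that
\begin{equation}\label{eq:offdiag}
(1+p)r=\sum_kr_kg_k+\sum_{k\ne k'}\sigma_kp_kr_{k'}g_kg_{k'} .
\end{equation}

\medskip\noindent\emph{The learner.}
Let $p^\circ=\sigma_0p_0g_0$ and $r^\circ=r_0g_0-Z/(1+p)$, so that $|r^\circ|\le2r_0$. Given $m$ observations, let $H$ indicate that key $0$ is present. Let $\operatorname{av}$ denote the average over the observations with a positive key $k$, taken to be zero if there are none. Define
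\[
\hat p=\gamma\operatorname{av}(\sigma_kg_k)+\frac H{q_0}\frac\eps{b_C+\eps}\,p^\circ,\qquad
\hat r=\gamma\operatorname{av}(g_k)+\frac H{q_0}\frac\eps{b_T+\eps}\,r^\circ .
\]
The learner returns the nuisance parameters of the model with $(\hat p,\hat r)$ in place of $(p,r)$. As $|\hat p|\le17\gamma$ and $|\hat r|\le33\gamma$, condition \ref{B1} holds. For every value of the signs, symmetry among the positive keys gives
\[
E\hat p-p=-\frac{b_C}{b_C+\eps}\,p^\circ,\qquad
E\hat r-r=-\frac{b_T}{b_T+\eps}\,r^\circ .
\]
These are bounded by $\gamma b_C$ and $2\gamma b_T$. Since the function $t\mapsto t$ has $\mathcal A$-norm $\sqrt{12}$, condition \ref{B2} holds as well.

\medskip\noindent\emph{What the estimator sees.}
Consider the event that the $n$ observations lie in distinct cells, that none has key $0$, and that at most $J/2$ have positive keys. The expected number of positive keys is $n/m\le J/4$. For large $n_0$, the event therefore has probability at least $1-n^2/n_0-1/8-1/2\ge1/4$.

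Condition on covariates in this event, and let $S$ be the set of observed keys. Every output available to the estimator is determined by $(\sigma_k,g_k)_{k\in S}$. Condition on these too, and integrate the likelihood over the functions $g_k$, $k\notin S$. The integral factorizes over observations because their cells are distinct. In each factor, every term of $p$ and of \eqref{eq:offdiag} that has an index outside $S$ integrates to zero. The resulting likelihood does not involve $(\sigma_k)_{k\notin S}$. These signs are thus conditionally independent of the data, and hence of the estimator.

\medskip\noindent\emph{The size of the error.}
Given the $\sigma_k$, the target $Er(X_1)$ is an average of $n_0$ independent bounded variables. Their mean is $-\vartheta Z$, where $\vartheta$ is the mean of $1/(1+p)$ over the $g_k$. By symmetry $\vartheta$ does not depend on the $\sigma_k$, and $\vartheta\ge1$ by Jensen's inequality. So the target is $-\vartheta Z+O_p(n_0^{-1/2})$.

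The unseen part of $Z$ is the symmetric variable $Z'=\sum_{k\notin S}\sigma_kp_kr_k$. Its variance is at least
\[
(p_0r_0)^2+\frac J2\Big(\frac\gamma{2J}\Big)^4\ge4c_1^2\rho^2
\]
for an absolute constant $c_1>0$. Its fourth moment is at most three times its squared variance, so the Paley--Zygmund inequality gives $\Pr(|Z'|\ge c_1\rho)\ge3/16$. By symmetry, $\Pr(|Z'-z|\ge c_1\rho)\ge3/32$ for every fixed $z$.

Under the prior, any tree-based estimator of $Er(X_1)$ therefore has error at least $c_1\rho/2$ with probability at least $3/128-o(1)$ as $n_0\to\infty$. This exceeds $1/50$ for large $n_0$, and the same bound then holds for some fixed value of the signs.

\medskip\noindent\emph{The parametric term.}
Take $p=\hat p=0$, $r=\pm\gamma/\sqrt n$ and $\hat r=rH/q_0$. This learner is unbiased, and $|\hat r|\le16\gamma$ because $\eps\ge n^{-1/2}$. With probability at least $7/8$ the sample has no key $0$, and the available outputs then do not depend on the sign of $r$. The two laws of the data have Kullback--Leibler divergence at most $5\gamma^2$. By Pinsker's inequality, the two laws of the estimator are within total variation distance $1/4$. Under one of them, the error in estimating $r$ is at least $\gamma/\sqrt n$ with probability at least $3/8$.
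\end{proof}

\section{Proofs for honest trees}\label{app:honest}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:honest}}]
Condition on the partition. Let $m'\asymp m$ be the size of the estimation half, and let $\eta_0=e^{-3K_0}/K_0$. For a leaf $R$, let $P_R$ be its probability, and let $Y_R$ and $M_R$ be the sums of $Y_i$ and $M_i$ over the estimation observations in $R$.

Let $\mathcal E$ be the event that every leaf contains at most $2m'P_R$ observations, of which at least $\eta_0m'P_R/2$ are at risk in arm $a$ at time $1$. By Chernoff's bounds, $\Pr(\mathcal E^c)\le n^{-6}$ when $C_0$ is large. On $\mathcal E$ the truncations at $K$ and $1/K$ are inactive.

On the leaf $R$, let $\zeta$ be the linear interpolation $\zeta_R$ of
\[
t\mapsto\int_0^t\frac{\dd M_R(s)}{\max\{Y_R(s),\eta_0m'P_R/2\}} .
\]
For $i\le2$ these processes are martingales, and they are orthogonal across leaves. For $i=3$ they are linear in $t$, and they are centered and independent given the covariates. In both cases $E[\zeta_R]_k^2\le C/(mP_R)$ for $k\le\kappa$, whence $E\an{\zeta_R}^2\le C\log^3n/(mP_R)$.

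Let $U_R$ be the restriction of $U$ to functions supported on $R$. Then $\sum_R\norm{U_R}^2\le\norm U^2$, and
\[
E\,U(\zeta)^2\le\sum_R\norm{U_R}^2P_R\,E\an{\zeta_R}^2\lesssim\norm U^2/m .
\]

Put $\beta=\hat\Lambda_i-\Lambda_i-\zeta$. On $\mathcal E$, apart from the interpolation error of $\Lambda_i$, the function $\beta(x)$ is the interpolation of a function with derivative
\[
\frac1{Y_R(t)}\sum_{s:\,X_s\in R}Y_{i,s}(t)\lambda_i(t\mid X_s)-\lambda_i(t\mid x),\qquad x\in R,
\]
where $s$ indexes observations. Let $\lambda_R(t)$ be the mean of $\lambda_i(t\mid X)$ on $R$. By Jensen's inequality, the square of this derivative is at most
\[
2\{\lambda_i(t\mid x)-\lambda_R(t)\}^2+\frac C{mP_R}\sum_{s:\,X_s\in R}\{\lambda_i(t\mid X_s)-\lambda_R(t)\}^2 .
\]
Integrating as in \eqref{eq:bias} gives $E(\norm\beta^2\ind_{\mathcal E})\le C(e_i^2+\log^2n/n)$. Since $\norm\beta\lesssim m$ always, the contribution of $\mathcal E^c$ is negligible.
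\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:honest}}]
Let $F^\times$ be $\alpha^\times$ or $h^\times$, and let $F$ be the corresponding true function. If all trees are replaced by $\nu$, then $F^\times$ consists of truncated geometric and exponential series. By the choice of $q$, it then differs from $F$ by $O(1/n)$, as does its derivative in $t$. The difference is therefore $O(1/n)$ in $\mathcal H$.

The function $F^\times$ is affine in each tree separately. Replacing $\nu$ by the trees one at a time gives
\[
F^\times-F=\sum_{r=1}^{2q+1}\mathcal L_r[\hat\nu^{(r)}-\nu]+O(1/n),
\]
where the linear operator $\mathcal L_r$ depends only on $\nu$ and the first $r-1$ trees. It acts at each $x$ through a fixed number of products and indefinite integrals. Its coefficient functions have supremum and total variation at most $C$ and Lipschitz constant at most $Cn$, because the series are dominated by convergent geometric and exponential series. By Lemma~\ref{lem:norm}, $\mathcal L_r$ has norm $\lesssim1$, and $\sup_x\an{F^\times(x)}\lesssim1$.

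Insert the decomposition of Assumption~\ref{ass:C} and average over the $B'=\lfloor B/(2q+1)\rfloor$ groups. The terms $\mathcal L_r\beta^{(r)}$ contribute a norm $\Ot(b)$. The terms $\mathcal L_r\zeta^{(r)}$ are martingale differences. Their contribution $\zeta$ therefore satisfies
\[
E\norm\zeta^2\lesssim1/B'\lesssim\eps,\qquad
E\,U(\zeta)^2\lesssim\norm U^2/(mB')\lesssim\norm U^2/n .
\]
Thus $u$ and $v$ are independent and have types $(b_C+1/n,n^{-1/2})$ and $(b_T+1/n,n^{-1/2})$. The result follows from Lemma~\ref{lem:product}, \eqref{eq:L2} and \eqref{eq:decomp}.
\end{proof}

\end{document}
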